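# Completion Using the Spectral (k, p)-Support Norm: The Exact Phase Transition in the Random Orthogonal Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A partially observed matrix, or the balanced reshaping of a tensor, can be completed by minimizing a spectral (k, p)-support norm. This paper determines how many entries exact recovery requires. We assume noiseless entries sampled uniformly without replacement, a bounded aspect ratio, and independent, uniformly distributed singular vectors. For the nuclear norm (k = 1) the singular values are arbitrary. For larger k, up to the rank, we take p > 1 and assume that p and the condition number are bounded. We prove that recovery changes from failure to success when the sample size crosses the squared Gaussian width of the descent cone, up to a vanishing fraction of all entries. Thus, when the rank is proportional to the side length, entry sampling has the same phase transition as Gaussian measurements, including the constant. The threshold is explicit, and within this family the nuclear norm minimizes it. The proof combines an analogue of Gordon's inequality for entry sampling with a method that makes approximate dual certificates exact.

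**INDEX TERMS** Matrix completion, tensor completion, square deal, spectral (k, p)-support norm, Gaussian width, universality.

## I. INTRODUCTION

A standard way to complete a tensor is to reshape it into a nearly square matrix and minimize a norm that promotes low rank [2]. Wei *et al.* [1] proposed the spectral $(k,p)$-support norm [3] for this purpose. Building on [4], they gave a sample size bound of order $w_g^2$ times a logarithm, where $w_g$ is the Gaussian width of the descent cone. Their error bound does not vanish in the absence of noise, but their simulated error curves align well once the sample size is rescaled by this bound. Three questions follow. Is $w_g^2$ the true sample size, with no further factor? Is recovery exact beyond it? Does the norm need fewer entries than the nuclear norm?

For Gaussian measurements, exact recovery has a phase transition at $w_g^2$ [5]. For sampled entries, we know of no proof of this law even for the nuclear norm. The best general guarantees [10], [11] ask for $O(nr\log n)$ entries of an incoherent $n\times n$ matrix of rank $r$. This exceeds the size of the matrix when $r$ is proportional to $n$.

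We answer the three questions in the random orthogonal model of [8]. Let the reshaping be an $m\times n$ matrix of rank $r<m\le n$, with $n/m$ bounded and uniformly distributed singular vectors. Let $k\le r$ and $1<p<\infty$, and suppose that either $k=1$ or $(\sigma_1/\sigma_r)^{p-1}$ is bounded. Theorem 2 gives an explicit $N^*=w_g^2+O(n\log n)$ such that, for every fixed $\epsilon>0$ and with high probability:

- $N^*+\epsilon mn$ noiseless random entries give exact recovery;
- $N^*-\epsilon mn$ such entries do not.

This identifies the threshold to leading order when $r$ is proportional to $n$. The number $N^*$ is nondecreasing in $k$ and $p$. We do not treat noise, or the Kronecker-structured singular vectors of Tucker tensors of order above two.

Notations and earlier work are collected in §II, and §III states the problem. The comparison inequality is proved in §IV and applied in §V. Conclusions are drawn in §VI.

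## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

Matrices are $m\times n$ with $m\le n$, and $D=mn$. The Frobenius, spectral, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Distances and Lipschitz constants refer to the Frobenius norm. A position $e=(i,j)$ also denotes the corresponding basis matrix, so linear operators on matrices have entries indexed by pairs of positions. The matrices supported on $\Omega$ form the space $\mathbb R^\Omega$, with projection $P_\Omega$. The projection onto $\{\|X\|_2\le\rho\}$ is $\Pi_\rho$. The matrix $\Gamma$ has independent standard Gaussian entries.

We fix $\epsilon\in(0,1)$ and $\kappa\ge1$, assume $n\le\kappa m$, and take $n$ large. "W.h.p." means with probability $1-O(n^{-j})$ for any prescribed $j$. Constants $c,C$ depend only on $\epsilon,\kappa,j$.

We write $X\prec x_n$ if $\|X\|_{L^j}\le C_{j,\iota}n^{\iota}x_n$ for all $j\ge1$ and $\iota>0$, uniformly in all parameters. This relation absorbs powers of $\log n$ and is preserved by products and by maxima over polynomially many variables. It implies $|X|\le n^\iota x_n$ w.h.p.

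*Lemma 1 (Concentration [22], [23]):* Let $r<m$. Let $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ be uniformly distributed with orthonormal columns, with $U,V,\Gamma$ independent. A 1-Lipschitz function $\phi$ of $\zeta=(U,V,\Gamma/\sqrt n)$ satisfies
$$\mathbb P(|\phi-\mathbb E\phi|>x)\le2e^{-cnx^2}.$$
For a 1-Lipschitz function of $\Gamma$, or of a uniform point of $[0,1]^D$, the bound is $2e^{-cx^2}$.

*Lemma 2 (Matrix Bernstein [24]):* Let $X_e$ be independent centered matrices with at most $n^2$ rows and columns, and let $\|X_e\|_2\le x$. If $\sum\mathbb EX_eX_e^\top$ and $\sum\mathbb EX_e^\top X_e$ have spectral norm at most $v$, then w.h.p.
$$\Big\|\sum_eX_e\Big\|_2\le C\big(\sqrt{v\log n}+x\log n\big).$$

### B. RELATED WORK

#### 1) LOW-RANK MATRIX COMPLETION

Candès and Recht [8] introduced the dual certificate approach, and Gross [9] built certificates from successive batches of samples. The order $nr\log n$ under bounded incoherence was recently attained in [10], [11]. These results do not determine a sharp constant.

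#### 2) PHASE TRANSITIONS AND UNIVERSALITY

The Gaussian transition of the nuclear norm is studied in [5]–[7]. Empirical transitions for both Gaussian and entry measurements appear in [12]. Universality is known for measurement maps with independent entries [13], and for nearly deterministic maps with separable penalties [14]. Neither setting contains completion with a spectral penalty. For general non-Gaussian designs, the Gaussian width can fail to predict the sample size [15].

#### 3) SPECTRAL (k, p)-SUPPORT NORM

For $1<p<\infty$ and $1/p+1/q=1$, the norm $\|\cdot\|^{sp}_{(k,p)}$ is the dual of
$$\|Y\|_{(k,q)}=\Big(\sum_{i\le k}\sigma_i(Y)^q\Big)^{1/q},$$
and $k=1$ gives the nuclear norm [3]. Upper bounds on its Gaussian width appear in [1], [4]. For vectors under Gaussian measurements, [16] already questioned whether the $k$-support norm improves on the $\ell_1$ norm.

#### 4) TECHNIQUES

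Theorem 1 is modeled on Gordon's inequality [17]. Applying such an inequality to both the primal and the dual problem is familiar from [18]. Our proof uses adaptive interpolation [19] and leave-one-out analysis [20]. Random signs play a related decorrelating role in [21]. The use of fresh samples in §V follows the idea of [9].

## III. PROBLEM FORMULATION

### A. THE OBSERVATION MODEL

Let $M\in\mathbb R^{m\times n}$ be the unknown matrix, or the chosen reshaping of the unknown tensor. Write $M=U\,\mathrm{diag}(\sigma)V^\top$, where $\sigma_1\ge\dots\ge\sigma_r>0$ and $1\le r<m$.

*Assumption 1 (Uniform Sampling):* We observe $P_\Omega M$, where $\Omega$ is a uniformly random set of $N$ positions, independent of $M$.

*Assumption 2 (Random Orthogonal Model):* The singular values are deterministic. The matrices $U$ and $V$ are independent and uniformly distributed with orthonormal columns.

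### B. THE ESTIMATOR

We study the program
$$\min_X\ \|X\|^{sp}_{(k,p)}\quad\text{s.t.}\quad P_\Omega X=P_\Omega M.\tag{1}$$
The estimator of [1] also bounds $\|X\|_\infty$. By convexity, a bound larger than $\|M\|_\infty$ has no effect on exact recovery.

For $k\le r$, let $\lambda\ge\sigma_r$ be the unique solution of $\sum_i\min(1,\sigma_i/\lambda)=k$. Put
$$a_i=\max(1,\sigma_i/\lambda)^{p-1},\qquad A=U\,\mathrm{diag}(a)V^\top.\tag{2}$$
Then $1\le a_i\le(\sigma_1/\sigma_r)^{p-1}$, and all $a_i$ equal 1 when $k=1$. Let $T$ be the tangent space at $M$, so that
$$P_{T^\perp}H=(I-UU^\top)H(I-VV^\top),\qquad \dim T=r(m+n-r).$$
Define the following convex set and its support function:
$$\mathcal K=\{A+Z:\ Z\in T^\perp,\ \|Z\|_2\le1\},\qquad \ell(H)=\langle A,H\rangle+\|P_{T^\perp}H\|_*.$$

*Lemma 3 (Certificates):* The subdifferential of the norm at $M$ is a positive multiple of $\mathcal K$. Hence $M$ solves (1) if and only if $\mathcal K\cap\mathbb R^\Omega\ne\emptyset$. It is the unique solution if this intersection contains some $A+Z$ with $\|Z\|_2<1$ and $P_\Omega$ is injective on $T$.

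*Proof:* Put $z_i=\min(1,\sigma_i/\lambda)$ and $S^p=\sum z_i\max(\sigma_i,\lambda)^p$. Let $Y\neq0$ have singular values $y_i$. The inequalities of von Neumann and Hölder, together with $z_i\le1$ and $\sum z_i=k$, give
$$\langle M,Y\rangle\le\sum_{i\le r}z_i\max(\sigma_i,\lambda)y_i\le S\Big(\sum_{i\le r}z_iy_i^q\Big)^{1/q}\le S\|Y\|_{(k,q)}.$$
The first step is an equality exactly when $M$ and $Y$ have a simultaneous ordered SVD [25]. The second is an equality exactly when $y_i\propto a_i$ for $i\le r$. In that case the third is also an equality, because $a_i>1$ forces $z_i=1$.

Since $a_r=1$, equality holds throughout precisely for the positive multiples of elements of $\mathcal K$. All elements of $\mathcal K$ have the same dual norm. This identifies the subdifferential and gives the optimality condition.

For uniqueness, let $P_\Omega H=0$ with $H\ne0$. Then $P_{T^\perp}H\ne0$, and $\ell(H)=\|P_{T^\perp}H\|_*-\langle Z,H\rangle>0$. □

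## IV. A COMPARISON INEQUALITY FOR ENTRY SAMPLING

In this section $A=U\,\mathrm{diag}(a)V^\top$ may have any deterministic weights $1\le a_i\le2\kappa$. We set $\eta=(\log n)^{-8}$.

### A. A SMOOTH SURROGATE

Consider the conjugate pair of functions
$$\varphi_1(x)=|x|+\tfrac12(|x|-1)_+^2,\qquad\varphi_2(x)=\tfrac12(x^2-1)_+.$$
The functions $R_j(X)=\sum_{i\le m}\varphi_j(\sigma_i(X))$, $j=1,2$, are convex and conjugate to each other [25].

*Lemma 4:* For all $H$ and $Y$,
$$0\le R_1(A+H)-R_1(A)-\ell(H)\le\tfrac32\|H\|_F^2,\tag{3}$$
$$R_2(Y)-\langle A,Y\rangle+R_1(A)\ge\tfrac16\mathrm{dist}^2(Y,\mathcal K).\tag{4}$$
The left side of (4) vanishes on $\mathcal K$.

*Proof:* We have $R_1(X)=\|X\|_*+\frac12\|X-\Pi_1X\|_F^2$. The second term is convex and has a 1-Lipschitz gradient, which equals $A-UV^\top$ at $A$. The lower bound in (3) is therefore the subgradient inequality.

For the upper bound, put $\Sigma=\mathrm{diag}(a)$, $B_1=(I-UU^\top)HV$ and $B_2=H^\top U$. Then
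$$A+P_TH=(U\Sigma^{1/2}+B_1\Sigma^{-1/2})(V\Sigma^{1/2}+B_2\Sigma^{-1/2})^\top-B_1\Sigma^{-1}B_2^\top.$$
Use $\|X_1X_2^\top\|_*\le\frac12(\|X_1\|_F^2+\|X_2\|_F^2)$ on both terms. Since $\Sigma\succeq I$,
$$\|A+P_TH\|_*\le\|A\|_*+\langle UV^\top,H\rangle+\|P_TH\|_F^2.$$
The triangle inequality and the smoothness of the second term of $R_1$ now give (3).

If $Y_0$ is the point of $\mathcal K$ nearest to $Y$, the choice $H=(Y-Y_0)/(2x)$ shows that
$$\sup_H\{\langle Y,H\rangle-\ell(H)-x\|H\|_F^2\}\ge\mathrm{dist}^2(Y,\mathcal K)/(4x).\tag{5}$$
Taking conjugates in (3) proves the remaining claims. □

With $g$ a standard Gaussian scalar, define
$$\tilde R_j(X)=\sum_{i\le m}\mathbb E\varphi_j(\sigma_i(X)+\eta g)+\tfrac\eta2\|X\|_F^2.$$

*Lemma 5:* The functions $\tilde R_j$ are smooth, and
$$R_j(X)\le\tilde R_j(X)\le R_j(X)+C\eta(n+\|X\|_F^2).$$
With $L=C\eta^{-4}$, we have $\eta I\preceq\nabla^2\tilde R_j\preceq LI$, and $\nabla^3\tilde R_j$ has norm at most $L$ as a trilinear form.

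*Proof:* Each $\varphi_j$ is the sum of $x^2/2$, a constant, and an even 1-Lipschitz function $\psi$ supported on $[-1,1]$. This fact and Jensen's inequality give the bounds on the values. Gaussian smoothing preserves evenness and convexity, which gives the lower Hessian bound.

The smoothed $\psi$ has Fourier transform bounded by $Ce^{-\eta^2\xi^2/2}$. Up to a constant, its sum over the singular values is half its trace on the symmetric dilation $\hat X$ of $X$. By Duhamel's formula, the $d$-th derivative of $\mathrm{tr}\,e^{\mathrm i\xi\hat X}$ has norm at most $C|\xi|^d$ for $d=2,3$. Integrating in $\xi$ finishes the proof. □

### B. DELOCALIZATION

Let $\Phi$ be either of the functions
$$\Phi_1(H)=\tilde R_1(A+H),\qquad\Phi_2(H)=\tilde R_2(H)-\langle A,H\rangle.$$
Let $\theta\in[\epsilon/2,1-\epsilon/2]$, $\Lambda=L\eta^{-3}$ and $0<b\le Cn^{-1/2}$. For $t\in[0,1]$, $\alpha\in[0,L]$ and $w\in[0,\Lambda]^D$, consider
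$$\min_H\Big\{\Phi(H)+\tfrac12\sum_ew_eH_e^2+\tfrac\alpha2\|H\|_F^2-b\sqrt{1-t}\,\langle\Gamma,H\rangle\Big\}.\tag{6}$$
Let $\Delta$ be the minimizer and $G$ the inverse Hessian of the objective at $\Delta$. Its operator norm is at most $1/\eta$. A superscript $e$ indicates that $w_e$ has been replaced by zero.

We use the random weights
$$w_e=\Lambda(t\theta-u_e)_+,\tag{7}$$
where the $u_e$ are uniform on $[0,1]$ and independent of each other and of $\zeta$. They are supported on
$$\Omega_0=\{e:u_e<\theta\}.$$

*Lemma 6 (Delocalization):*

(a) For deterministic $w$, we have $\|\Delta\|_\infty\prec n^{-1/2}$ and $\max_{e\ne e'}|G_{ee'}|\prec n^{-1/2}$.

(b) Under (7), $h=\mathbb EG^e_{ee}$ does not depend on $e$, and $G^e_{ee}-h\prec n^{-1/2}$.

(c) Under (7), if $\phi(U,V,\Delta)$ has a polylogarithmic Lipschitz constant, then $\phi-\mathbb E\phi\prec n^{-1/2}$.

*Proof:* Fix $w$. The gradient of the objective is Lipschitz in $\zeta$ with a polylogarithmic constant. By strong convexity, so is $\Delta$. By Lemma 5, so is $G$ in operator norm. Lemma 1 then shows that $\Delta_e$, $G_{ee'}$ and $\phi$ differ from their means over $\zeta$ by $\prec n^{-1/2}$.

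For diagonal sign matrices $S_1,S_2$, the substitution
$$(U,V,\Gamma)\mapsto(S_1U,\ S_2V,\ S_1\Gamma S_2)$$
preserves the law of $\zeta$. It multiplies $\Delta_e$ by $s_e$ and $G_{ee'}$ by $s_es_{e'}$, where $s_{(i,j)}=(S_1)_{ii}(S_2)_{jj}$. Hence $\Delta_e$ and the off-diagonal entries of $G$ have mean zero. This proves (a).

Implicit differentiation gives $\partial\Delta/\partial w_{e'}=-\Delta_{e'}Ge'$. Therefore
$$\frac{\partial G_{ee}}{\partial w_{e'}}=-G_{ee'}^2+\Delta_{e'}\,\nabla^3\Phi[Ge,Ge,Ge'].$$
By (a),
$$\sum_{e'\ne e}\Big(\frac{\partial G_{ee}}{\partial w_{e'}}\Big)^2\le2\eta^{-2}\max_{e'\ne e}G_{ee'}^2+2L^2\eta^{-6}\|\Delta\|_\infty^2\prec\frac1n.$$
Thus $w\mapsto\mathbb E_\zeta G^e_{ee}$ has Lipschitz constant $\prec n^{-1/2}$. Since $w$ is $\Lambda$-Lipschitz in $u$, Lemma 1 gives the concentration in (b). Permuting rows and columns shows that $h$ does not depend on $e$.

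Finally, strong convexity gives
$$\|\Delta(w)-\Delta(w')\|_F\le\eta^{-1}\|\Delta(w)\|_\infty\|w-w'\|_F.$$
So $w\mapsto\mathbb E_\zeta\phi$ also has Lipschitz constant $\prec n^{-1/2}$, and (c) follows in the same way. □

### C. THE INTERPOLATION

Let $F$ be the value of (6) at $t=1$ and $\alpha=0$, with the weights (7). It does not involve $\Gamma$, and
$$F\le\min\{\Phi(H):P_{\Omega_0}H=0\}.$$

*Theorem 1 (Comparison Inequality):* For $\Phi\in\{\Phi_1,\Phi_2\}$, $\theta$ and $b$ as above, and $\theta'=\theta-\epsilon/8$,
$$\mathbb EF\ \ge\ \mathbb E\min_H\Big\{\Phi(H)-b\langle\Gamma,H\rangle+b\sqrt{\theta'D}\,\|H\|_F\Big\}-C\eta n.\tag{8}$$

*Proof:* Let $\Psi(t,\alpha)$ be the expected value of (6) under (7), and put $Q=\mathbb E\|\Delta\|_F^2$. Write $\Delta_e(x)$ for the value of $\Delta_e$ when $w_e=x$, and put $\omega=\Lambda t\theta$. The envelope theorem and Gaussian integration by parts give
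$$\partial_\alpha\Psi=\frac Q2,\qquad\partial_t\Psi=\frac\theta2\sum_e\int_0^\omega\mathbb E\Delta_e(x)^2\,dx+\frac{b^2}2\mathbb E\,\mathrm{tr}\,G.\tag{9}$$
Both derivatives are continuous by dominated convergence, and $\partial_t\Psi\ge0$.

*Step 1: Removing one weight.* Put $\xi_e=\Delta^e_e$. By symmetry, $\nu=\mathbb E\xi_e^2$ does not depend on $e$. Let $\mathcal H$ be the Hessian of the objective with $w_e=0$, averaged over the segment from $\Delta^e$ to $\Delta$. Subtracting the two stationarity equations gives $\mathcal H(\Delta-\Delta^e)=-x\Delta_e(x)e$. Hence
$$\Delta_e(x)=\frac{\xi_e}{1+x\bar h},\qquad\bar h=(\mathcal H^{-1})_{ee}\ge\frac1{\mathcal H_{ee}}\ge\frac1{2L}.\tag{10}$$
The same argument gives $h\ge1/(2L)$.

By Lemma 6(a), $\|\Delta-\Delta^e\|_F\le\eta^{-1}\Lambda|\xi_e|\prec n^{-1/2}$. Lemmas 5 and 6(b) then give $\bar h-h\prec n^{-1/2}$. Therefore
$$\int_0^\omega\mathbb E\Delta_e(x)^2\,dx=\frac{\omega\nu}{1+\omega h}+O(n^{-4/3}).\tag{11}$$

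*Step 2: A differential inequality.* Let $t\ge\eta$ and $\bar\theta=1-t\theta$. Then $\omega h\ge1/\eta$, so the main term of (11) is at least $(1-\eta)\nu/h$.

The weight $w_e$ is independent of $\xi_e$ and $G^e$, and it vanishes with probability $\bar\theta\ge\epsilon/2$. Consequently $\mathbb E\,\mathrm{tr}\,G\ge\bar\theta Dh$. By (10),
$$Q\le D\nu\,\mathbb E\Big(1+\frac{w_e}{2L}\Big)^{-2}\le D\nu\Big(\bar\theta+\frac{2L}\Lambda\Big)\le(1+\eta)\bar\theta D\nu.$$
Put $\beta=(1-\eta)b\sqrt{\theta D}$. Inserting these bounds in (9) and applying the arithmetic-geometric mean inequality eliminates $h$:
$$\partial_t\Psi\ge\frac{(1-\eta)\theta D\nu}{2h}+\frac{b^2\bar\theta Dh}2-Cn^{2/3}\ge\beta\sqrt Q-Cn^{2/3}.\tag{12}$$

*Step 3: Integration.* By Peano's theorem, the equation
$$\alpha'(t)=-\frac{\beta}{\sqrt{Q(t,\alpha(t))+\eta^2n}},\qquad\alpha(1)=0,$$
has a solution on $[\eta,1]$. Since $\beta\le C\sqrt n$, this solution stays in $[0,C/\eta]\subset[0,L]$. Along it, (9) and (12) give
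$$\frac d{dt}\Psi(t,\alpha(t))\ge\frac\beta2\sqrt{Q+\eta^2n}-\beta\eta\sqrt n-Cn^{2/3}\ge\frac{\beta^2}{2|\alpha'|}-C\eta n.$$
Put $\alpha_0=\alpha(\eta)>0$. The Cauchy–Schwarz inequality gives $\int_\eta^1|\alpha'|^{-1}dt\ge(1-\eta)^2/\alpha_0$. Since $\Psi(\eta,\alpha_0)\ge\Psi(0,\alpha_0)$,
$$\mathbb EF=\Psi(1,0)\ge\Psi(0,\alpha_0)+\frac{(1-\eta)^2\beta^2}{2\alpha_0}-C\eta n.$$
At $t=0$ all weights vanish, and
$$\frac{\alpha_0}2\|H\|_F^2+\frac{(1-\eta)^2\beta^2}{2\alpha_0}\ge(1-\eta)\beta\|H\|_F\ge b\sqrt{\theta'D}\,\|H\|_F.$$
This proves (8). □

Because $\varphi_j(x)\ge(x^2-1)/2$, the minimum in (8) is always at least $-C(n+b^2\|\Gamma\|_F^2)$. A lower bound of size $O(n)$ that holds w.h.p. for this minimum therefore holds for its expectation, up to $o(1)$.

## V. STATISTICAL PERFORMANCE OF THE ESTIMATOR

We return to the weights (2) and assume $a_1\le\kappa$.

*Definition 1 (Threshold):* Let $\Gamma'$ be a standard Gaussian $(m-r)\times(n-r)$ matrix. Define $N^*=\min_{\tau\ge0}J(\tau)$, where
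$$J(\tau)=r(m+n-r)+\tau^2\sum_{i\le r}a_i^2+\mathbb E\sum_j(\sigma_j(\Gamma')-\tau)_+^2.\tag{13}$$

Splitting $\Gamma$ along $T$ and $T^\perp$ shows that $J(\tau)=\mathbb E\,\mathrm{dist}^2(\Gamma,\tau\mathcal K)$. In particular, $\dim T\le N^*\le J(0)=D$. This is the usual recipe for Gaussian thresholds [5]. Let $w_g=\mathbb E_\Gamma\sup_H\langle\Gamma,H\rangle$, where $H$ ranges over the descent directions of the norm at $M$ with $\|H\|_F=1$.

*Lemma 7 (Gaussian Width):* We have $w_g^2=N^*+O(n\log n)$. Moreover, w.h.p.,
$$\langle\Gamma,Y\rangle\le\sqrt{D-N^*+\epsilon D/8}\;\|Y\|_F\quad\text{for all }Y\in\mathcal K.$$

*Proof:* The distance $\mathrm{dist}(\Gamma,\tau\mathcal K)$ is 1-Lipschitz in $\Gamma$ and $\kappa\sqrt m$-Lipschitz in $\tau$. By Lemma 1 and a net of mesh $1/n$, w.h.p. it lies within $\log n$ of $\sqrt{J(\tau)}$ for all $\tau\le2n$.

Elements of $\mathcal K$ have norm at least 1. Hence the best $\tau$ for the distance is at most $\|\Gamma\|_F$, which is at most $2n$ w.h.p., and the best $\tau$ for $J$ is at most $n$. It follows that w.h.p.
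$$\mathrm{dist}(\Gamma,\mathrm{cone}\,\mathcal K)=\sqrt{N^*}+O(\log n).$$
The descent cone has polar $\mathrm{cone}\,\mathcal K$, so this distance almost surely equals the supremum that defines $w_g$. This gives the first claim. The second follows because the projection of $\Gamma$ onto $\mathrm{cone}\,\mathcal K$ has squared norm $\|\Gamma\|_F^2-\mathrm{dist}^2(\Gamma,\mathrm{cone}\,\mathcal K)$. □

The next three lemmas construct a certificate. In them we assume $N^*\le(1-\epsilon)D$ and set
$$\theta=N^*/D+\epsilon/2,\qquad\gamma=\epsilon/12,\qquad\epsilon_1=\epsilon/8.$$
Besides $\Omega_0$, we use independent sets $\Omega_1,\Omega_2,\Omega_3$, each containing every position independently with probability $\epsilon_1$.

*Lemma 8 (Approximate Certificate):* There are matrices $Y\in\mathbb R^{\Omega_0}$, $Z_0\in T^\perp$ and $E$, depending only on $(U,V,u)$, such that
$$Y=(1+\gamma)A+Z_0+E,\qquad\|Z_0\|_2\le1.$$
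W.h.p., every row and column of $E$ has Euclidean norm at most $C\sqrt\eta$, and $\|E\|_\infty\le n^{-1/3}$.

*Proof:* Apply §IV to $A'=(1+\gamma)A$, with the corresponding $\mathcal K'$, $\ell'$ and $\Phi=\Phi_1$. Let $\tau_*$ minimize $J$. Since $\sqrt{J(\tau)}\ge\sqrt D-\tau\kappa\sqrt m$, we have $\tau_*\ge c\sqrt n$, so we may take $b=1/\tau_*$. Since $\tau_*^2\sum a_i^2\le D$,
$$\mathbb E\,\mathrm{dist}^2(\Gamma,\tau_*\mathcal K')\le N^*+3\gamma D=(\theta'-\epsilon/8)D.$$
Thus w.h.p. some $Y_0\in\mathcal K'$ satisfies $\|b\Gamma-Y_0\|_F\le b\sqrt{\theta'D}$. By (3), $\Phi_1(H)\ge R_1(A')+\langle Y_0,H\rangle$. So the minimum in (8) is w.h.p. at least $R_1(A')$, and Theorem 1 gives
$$\mathbb EF\ge R_1(A')-C\eta n.\tag{14}$$

Let $\Delta$ attain $F$, and put $Y=\nabla\Phi_1(\Delta)$. Stationarity gives $Y_e=-w_e\Delta_e$, so $Y\in\mathbb R^{\Omega_0}$. Convexity gives the first inequality below, and (3) with Lemma 5 gives the second:
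$$F+\langle Y,H\rangle\le\Phi_1(H)\le R_1(A')+\ell'(H)+2\|H\|_F^2+C\eta n\quad\text{for all }H.$$
By (5) and (14), $\mathbb E\,\mathrm{dist}^2(Y,\mathcal K')\le C\eta n$.

Now put
$$\bar Y=\Pi_{2\kappa}Y,\qquad Z_0=\Pi_1(P_{T^\perp}\bar Y),\qquad E=Y-A'-Z_0.$$
The set $\mathcal K'$ lies in the spectral ball of radius $2\kappa$, and $A'+Z_0$ is the projection of $\bar Y$ onto $\mathcal K'$. Hence $\|E\|_F\le2\,\mathrm{dist}(Y,\mathcal K')$.

By permutation symmetry, each row and column of $E$ has expected squared norm at most $C\eta$. By sign symmetry, each entry has mean zero. Because $\|\bar Y\|_2\le2\kappa$, the map $(U,V,\Delta)\mapsto E$ has a polylogarithmic Lipschitz constant. Lemma 6(c), applied to the row norms, column norms and entries, completes the proof. □

*Lemma 9 (Tangent Space):* Let $\Omega'=\Omega_0\cup\Omega_1$ and $\mu=(\log n)^{-2}$. W.h.p., $P_TP_{\Omega'}P_T\succeq(\mu/4)P_T$.

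*Proof:* In this proof let $w_e=(\theta-u_e)_+$, let $W$ be entrywise multiplication by $w$, and put
$$B=\mu I+P_TWP_T,\qquad G=P_TB^{-1}P_T.$$
This $G$ has the same sign and permutation symmetries as before. It has a polylogarithmic norm and Lipschitz constant in $(U,V)$, and $\partial G_{ee}/\partial w_{e'}=-G_{ee'}^2$. The proof of Lemma 6(a) and (b) therefore applies, with no third derivative term. It gives $G^e_{ee}-h\prec n^{-1/2}$ for $h=\mathbb EG^e_{ee}$.

The Sherman–Morrison formula gives $G_{ee}=G^e_{ee}/(1+w_eG^e_{ee})$. Since $\mathrm{tr}(WG)\le\dim T\le(\theta-\epsilon/2)D$, taking expectations yields
$$\theta-\frac\epsilon2\ge\mathbb E\frac{w_eh}{1+w_eh}-o(1)=\theta-\frac{\log(1+\theta h)}h-o(1).$$
Hence $h\le C$, and w.h.p. $G_{ee}\le C$ for all $e$.

Condition on this event and work on $T$. The vectors $x_e=B^{-1/2}P_Te$ have squared norm $G_{ee}\le C$, and $\sum x_ex_e^\top\preceq I/\mu$. By Lemma 2, w.h.p.
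$$\Big\|\sum_e\mu\big(\mathbf 1_{e\in\Omega_1}/\epsilon_1-1\big)x_ex_e^\top\Big\|_2\le C\sqrt{\mu\log n}\le\frac12.$$
It follows that $P_T(W+\mu\epsilon_1^{-1}P_{\Omega_1})P_T\succeq B/2\succeq\mu I/2$ on $T$. The left side is at most $2P_TP_{\Omega'}P_T$. □

*Lemma 10 (Exact Correction):* W.h.p., $E=Y_1+Z_1$, where $Y_1\in\mathbb R^{\Omega'\cup\Omega_2\cup\Omega_3}$, $Z_1\in T^\perp$ and $\|Z_1\|_2\le C/\log n$.

*Proof:* By Lemma 1, w.h.p. the entries of $UU^\top$ and $VV^\top$ lie within $C\sqrt{\log n/n}$ of those of $(r/m)I$ and $(r/n)I$. Also $(m-r)(n-r)\ge D-N^*\ge\epsilon D$. Therefore
$$d_e:=(P_{T^\perp})_{ee}\ge\epsilon^2/4.$$
For $e'\neq e$, the entry $(P_{T^\perp})_{ee'}$ is $O(\sqrt{\log n/n})$ if the two positions share a row or column, and $O(\log n/n)$ otherwise. Condition on these bounds and on the conclusions of Lemmas 8 and 9. The sets $\Omega_2,\Omega_3$ remain independent of the conditioning.

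*Step 1: Flattening the error.* Put
$$X_e=E_e\big(1-\mathbf 1_{e\in\Omega_2}/\epsilon_1\big),\qquad Z'=P_{T^\perp}\sum_e(X_e/d_e)\,e,\qquad E'=X-Z'.$$
The $X_e$ are independent and centered, and $E-X\in\mathbb R^{\Omega_2}$. Since $P_{T^\perp}$ does not increase the spectral norm, Lemma 2 gives $\|Z'\|_2\le C\sqrt{\eta\log n}$ w.h.p.

The division by $d_e$ cancels the diagonal term, leaving
$$E'_e=-\sum_{e'\ne e}(P_{T^\perp})_{ee'}X_{e'}/d_{e'}.$$
By the row and column bounds on $E$, this sum has variance at most $C\eta\log^2n/n$. Its terms are $O(n^{-5/6}\sqrt{\log n})$. The scalar case of Lemma 2 shows that w.h.p.
$$\|E'\|_\infty\le Cn^{-1/2}(\log n)^{-5/2}.\tag{15}$$

*Step 2: Removing the tangent component.* Condition also on $\Omega_2$. Put $X'_e=E'_e(1-\mathbf 1_{e\in\Omega_3}/\epsilon_1)$, and define
$$\mathcal S=I-P_{\Omega'}P_T(P_TP_{\Omega'}P_T)^{-1}P_T,$$
with the inverse taken on $T$. The range of $\mathcal S$ lies in $T^\perp$, and the range of $I-\mathcal S$ lies in $\mathbb R^{\Omega'}$. By Lemma 9, the operator norm of $\mathcal S$ is at most $3\log n$.

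Let $\mathbf e_j$ denote the standard basis of $\mathbb R^n$. For every unit vector $x\in\mathbb R^m$,
$$\sum_e\|\mathcal S(e)^\top x\|^2=\sum_{j\le n}\|\mathcal S^*(x\mathbf e_j^\top)\|_F^2\le9n\log^2n,$$
and the same bound holds on the other side. Lemma 2 and (15), applied to $Z''=\sum_eX'_e\mathcal S(e)$, give w.h.p.
$$\|Z''\|_2\le C\|E'\|_\infty\sqrt n\,(\log n)^{3/2}\le C/\log n.$$
Take $Z_1=Z'+Z''$ and $Y_1=(E-X)+(E'-X')+(I-\mathcal S)X'$. □

We can now prove the main result.

*Theorem 2 (Exact Phase Transition):* Fix $\epsilon\in(0,1)$ and $\kappa\ge1$. Suppose that Assumptions 1 and 2 hold, that $1\le k\le r<m\le n\le\kappa m$, that $1<p<\infty$, and that $a_1\le\kappa$. The last condition is automatic for $k=1$. For $n\ge n_0(\epsilon,\kappa)$, each of the following holds with probability at least $1-n^{-10}$.

(i) If $N\ge N^*+\epsilon mn$, then $M$ is the unique solution of (1).

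(ii) If $N\le N^*-\epsilon mn$, then $M$ is not a solution of (1).

Here $N^*$ is given by (13), and $N^*=w_g^2+O(n\log n)$.

*Proof of (i):* Since $N\le D$, we have $N^*\le(1-\epsilon)D$, so Lemmas 8–10 apply. The union of $\Omega_0,\dots,\Omega_3$ has independent entries with rate at most $N^*/D+7\epsilon/8$. W.h.p. it has at most $N$ elements, and given its size it is uniform. We may therefore couple it to lie inside $\Omega$. The matrix
$$\frac{Y-Y_1}{1+\gamma}=A+\frac{Z_0+Z_1}{1+\gamma}$$
is supported on $\Omega$, and its $T^\perp$ component has spectral norm below 1. By Lemma 9, $P_\Omega$ is injective on $T$. Lemma 3 gives the claim.

*Proof of (ii):* We have $\epsilon D\le N^*\le J(3\sqrt n)\le Crn$, so $r\ge cn$. Apply §IV with $\Phi=\Phi_2$ and $\theta=1-N^*/D+\epsilon/2$. This time we couple $\Omega_0$ to lie, w.h.p., in the complement of $\Omega$.

By Lemma 7, w.h.p. $\|\Gamma\|_F\le2\sqrt D$ and every $Y_0\in\mathcal K$ satisfies
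$$\sqrt{\theta'D}\,\|Y_0\|_F-\langle\Gamma,Y_0\rangle\ge\frac\epsilon8\sqrt D\,\|Y_0\|_F\ge\frac\epsilon8\sqrt{Dr}.$$
Let $H$ be at distance $x$ from $\mathcal K$. Using its nearest point $Y_0$ and (4), we see that the expression minimized in (8) is at least
$$-R_1(A)+\frac{x^2}6-3b\sqrt D\,x+\frac{b\epsilon}8\sqrt{Dr}\ \ge\ -R_1(A)+\frac{b\epsilon}8\sqrt{Dr}-14b^2D.$$
Choose $b=c_1n^{-1/2}$ with $c_1$ small. Theorem 1 then gives $\mathbb EF\ge-R_1(A)+cn$.

Next we show that $F$ concentrates. For fixed $w$, its gradient in $A$ is $-\Delta$, and $\|\Delta\|_F\le\|A\|_F/\eta$. Lemma 1 gives $F-\mathbb E_\zeta F\prec1$. The gradient of $\mathbb E_\zeta F$ in $w$ has entries $\frac12\mathbb E_\zeta\Delta_e^2\prec1/n$, so its norm is $\prec1$. Lemma 1 on the cube now gives $F-\mathbb EF\prec1$. Thus w.h.p.
$$F\ge-R_1(A)+cn/2.\tag{16}$$

If $M$ solved (1), Lemma 3 would provide $Y\in\mathcal K$ that vanishes on $\Omega_0$. Lemmas 4 and 5 would then give $F\le\Phi_2(Y)\le-R_1(A)+C\eta n$. This contradicts (16). □

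*Remark 1 (Explicit Curve):* Let $m=n$, $r/n\to\rho\in(0,1)$ and $r^{-1}\sum a_i^2\to\chi$. By the quarter-circle law, $N^*/n^2$ converges to
$$\delta(\rho,\chi)=\rho(2-\rho)+\min_{0\le\tau\le2}\Big\{\rho(1-\rho)\chi\tau^2+\frac{(1-\rho)^2}\pi\int_\tau^2(x-\tau)^2\sqrt{4-x^2}\,dx\Big\}.$$
The expression in braces has a negative derivative at $\tau=0$. Hence $\delta<1$, and $\delta$ is strictly increasing in $\chi$. As $\rho\to0$, we have $\delta\sim(2+4\chi)\rho$.

*Remark 2 (The Nuclear Norm Case):* For $k=1$ we have $\chi=1$ for every spectrum. The curve $\delta(\rho,1)$ is the one found for Gaussian measurements in [5]–[7]. Theorem 2 shows that it also governs matrix completion in the random orthogonal model.

*Remark 3 (Choice of k and p):* The weights (2) are nondecreasing in $k$ and $p$, and hence so is $N^*$. They all equal 1 exactly when $k\le\|M\|_*/\|M\|_2$. Under the hypotheses of Theorem 2, the $(k,p)$-support norm therefore never improves on the nuclear norm to leading order. In the setting of Remark 1, it needs a strictly larger fraction of the entries whenever $\chi>1$. This does not conflict with the gains reported in [1], [3], which concern approximate reconstruction.

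*Remark 4 (The Case k > r):* For $r<k\le m$, repeat the proof of Lemma 3 with Hölder's inequality on the first $r$ singular values. The only subgradient is a multiple of $U\,\mathrm{diag}(\sigma)^{p-1}V^\top$. Almost surely this matrix has no zero entry. Exact recovery then fails as soon as one entry is missing.

## VI. CONCLUSION

For randomly oriented matrices with bounded aspect ratio and bounded weights (2), the squared Gaussian width is the sample threshold of noiseless completion, up to $o(mn)$ entries. This gives the exact transition of the nuclear norm at proportional rank, and it quantifies the cost of larger $k$ and $p$. The proof rests on the concentration of the diagonal of an inverse Hessian, which makes a sampled entry act like a Gaussian measurement. It does not give the leading constant when $r=o(n)$. Extensions to noisy observations, to $p=\infty$, and to the Kronecker-structured singular vectors of Tucker tensors are left for future work.
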